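\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bd}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Lower Bounds for Shadow Tomography of Local Tests\\ by Two Separated Labs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow tomography estimates the acceptance probabilities of $M$ tests on a quantum state, to within $\eps$, from polylogarithmically many copies. We show that this can fail when the state is shared by two labs that communicate only classically. It fails even though both labs have unlimited quantum memory, and even though each test just compares a bit measured in one lab with a bit measured in the other.

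We give two lower bounds, both for $\eps$ below an absolute constant. First, for every odd prime $d$, there is an explicit list of $M=d^2-1$ such tests on $\C^d\otimes\C^d$ that requires $\Omega(d/\eps^2)$ copies. These tests commute, so a single lab needs only $O(\eps^{-2}\log d)$ copies. Second, if each lab's share has $n\geq CM/\eps^2$ qubits, there is a non-explicit list that requires $\Omega(M/\eps^2)$ copies. For that list, running each test on its own copies is optimal up to a $\log M$ factor. Moreover, even if the labs can send $cn$ qubits, any protocol with $R$ messages needs $\Omega(M/R^2)$ copies. Here $c,C>0$ are constants. The main new tool is an uncertainty relation that survives conditioning on constant-strength measurements of arbitrarily many other systems.
\end{abstract}

\section{Introduction}

A classical data set can be reused to answer a huge number of questions, and it doesn't matter where the data is kept. If half of each record is in one city and half in another, a phone call brings them together.

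Aaronson's \emph{shadow tomography} theorem \cite{aar} says that quantum data can be reused too. Given copies of an unknown state $\rho$ and two-outcome measurements $E_1,\ldots,E_M$, we can estimate every $\Tr(E_i\rho)$ to within $\eps$ using a number of copies polylogarithmic in $M$ and the dimension. Subsequent work \cite{bo,jhl,gpstw} has brought this down to $O(\eps^{-2}\log^2M)$.

But does it matter where the quantum data is kept? Think of a Bell experiment. A source sends one system to Alice and another to Bob, and they want to know how often their outcomes agree, for each of many pairs of settings. Any one of these numbers is easy to learn over the phone. Now give each of them a perfect quantum computer, large enough to hold everything the source ever sends. \emph{Can they learn all $M$ numbers for roughly the price of one?}

\subsection{Our Results}

By a \emph{local test} we mean the following. Alice and Bob use shared randomness to pick settings, each measures their own half of $\rho$ to get a sign, and they accept if the signs agree. Thus a local test is a convex combination of operators $(I+A\otimes B)/2$, with $A,B$ Hermitian and of norm at most $1$.

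\begin{problem}[Two-Lab Shadow Tomography]\label{prob}
Alice and Bob hold the two halves of $k$ copies of an unknown state $\rho$ on $\C^d\otimes\C^d$. They know local tests $E_1,\ldots,E_M$. With probability at least $2/3$, they must estimate every $\Tr(E_i\rho)$ to within $\pm\eps$.
\end{problem}

Each player can act jointly on all $k$ of their halves, and classical communication is unlimited and interactive. This is the model of local operations and classical communication (LOCC). More generally, a protocol has \emph{quantum budget} $q$ if the number of EPR pairs shared at the start, plus the number of qubits sent, is at most $q$. So LOCC is the case $q=0$.

Our lower bounds hold for an easier task, which we call \emph{detection}. All our tests accept the maximally mixed state $\rho_0=I/d^2$ with probability $1/2$. The task is to decide, with success probability $2/3$, whether $\rho=\rho_0$ or whether some test accepts $\rho$ with probability at least $1/2+3\eps$.

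\begin{theorem}[Explicit Lower Bound]\label{main}
For every odd prime $d$, there is an explicit list of $M=d^2-1$ mutually commuting local tests on $\C^d\otimes\C^d$ with the following property. For $0<\eps\leq10^{-3}$, every LOCC protocol for detection, and hence for Problem \ref{prob}, needs
\[
k=\Omega\left(\frac{d}{\eps^2}\right)=\Omega\left(\frac{\sqrt M}{\eps^2}\right)
\]
copies. With quantum budget $q$, it needs $\Omega(2^{-q}d/\eps^2)$ copies. Both bounds hold even if $\rho$ is promised to be separable and to commute with all the tests.
\end{theorem}

The bound is exponential in the number of qubits. For LOCC it is tight for this list up to a $\log d$ factor, and the matching protocol uses no quantum memory at all.

Of course, $O(\eps^{-2}M\log M)$ copies always suffice, since the players can give each test its own copies. Our second result says that in high enough dimension, there can be almost nothing better to do.

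\begin{theorem}[Linear Lower Bound]\label{linear}
There are constants $c,C>0$ such that the following holds. For all $M\geq2$, $0<\eps\leq10^{-5}$, and $n\geq CM/\eps^2$, there is a list of at most $M$ local tests, with $d=2^n$, such that:
\begin{enumerate}
\item[(i)] every LOCC protocol for detection needs $\Omega(M/\eps^2)$ copies;
\item[(ii)] every protocol for detection with quantum budget at most $cn$, and with at most $R\geq1$ messages in total (classical or quantum), needs $\Omega(M/R^2)$ copies.
\end{enumerate}
\end{theorem}

Why can't Alice and Bob simply run a known algorithm? The basic step in Aaronson's procedure applies a test to many copies, and learns only whether the number of acceptances crosses a threshold. This is gentle because nothing else is revealed. If Alice and Bob count their agreements over the phone, they reveal the individual outcomes and the copies are spoiled.

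That observation rules out only one implementation, though, and sometimes there is a way around it. If the observables are products of qubit Pauli operators, then each player can measure pairs of copies in the Bell basis. This yields the absolute values of all the expectations from $O(\eps^{-4}\log M)$ copies \cite{hkp}, and so solves detection by LOCC. A lower bound has to exclude every trick of this kind, on any number of copies.

\subsection{Techniques}

Our hard states have a secret key $x$, which specifies an operator $W_x$. For each copy, the source picks two slightly correlated angles. It sends Alice a state in which the phase of $W_x$ leans toward the first angle, and does likewise for Bob with the second. Someone who knows $x$ can estimate the angles and notice the correlation.

The first step is an \emph{uncertainty relation}, for the case where the $W_x$ are the Weyl (generalized Pauli) operators. Fix any state of many qudits, and weakly measure the phase of $W_x$ on all but one of them. We show that for most $x$, the outcomes say almost nothing about $W_x$ on the remaining qudit. With no other qudits present, this follows by exchanging $W_x$ with $W_y$ and noting that the resulting phases cancel. Arguments of that type are standard \cite{ho,dhg}. With other qudits present, we face exponentially many terms, and the phase of each is governed by an integer $t$. We show that the generating function of these terms stays bounded on a complex annulus, however many qudits there are. So the total contribution of each $t$ decays exponentially in $|t|$. There is one small value of $t$ at which nothing cancels, and a positivity argument removes it.

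The second step is classical. The uncertainty relation says that each player's posterior distribution on the angles is close to uniform in transportation distance. We show that two such distributions can't rule out both a small positive and a small negative correlation. This is a variant of the inequality that Chakrabarti and Regev \cite{cr} used for Gap-Hamming-Distance. Our proof uses coordinate-by-coordinate transport, as in Talagrand \cite{tal}. We finish with a one-sided bound on likelihood ratios, as in \cite{cchl}.

For Theorem \ref{linear}, we replace the Weyl operators by random matrices, and derive the uncertainty relation from a theorem of Haagerup and Thorbj{\o}rnsen \cite{ht}. Part (ii) then uses the hybrid argument of Jain, Radhakrishnan, and Sen \cite{jrs} for bounded-round set disjointness.

\subsection{Comparison with Related Work}

One line of lower bounds limits quantum memory. Chen, Cotler, Huang, and Li \cite{cchl} showed that single-copy measurements on $D$-dimensional states need $\widetilde\Omega(\min\{M,D\}/\eps^2)$ copies. Chen, Gong, and Ye \cite{cgy} gave tradeoffs for Pauli observables. Closest to our example, King, Wan, and McClean \cite{kwm} showed that Weyl observables are hard to learn from batches of up to $1/(12\eps)$ copies, but easy to learn from $\rho\otimes\overline\rho$, because the operators $W_x\otimes\overline{W}_x$ commute. We use those same operators. Li \cite{li} shows that related lists force batches of $\Omega(\log M)$ copies. All these bounds rely on limiting how much can be measured jointly. Our players have no such limit, and can measure far more copies at once than shadow tomography needs.

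A second line concerns two labs with unlimited memory. It includes data hiding \cite{dlt}, many-copy discrimination by LOCC \cite{mw,cwy}, and distributed inner product estimation \cite{all}. In data hiding and inner product estimation, a \emph{single} nonlocal measurement, such as the swap test, is already hard. That can't happen in Problem \ref{prob}, where each test costs $O(1/\eps^2)$ copies. Any hardness has to come from the inability to reuse copies.

To our knowledge, the best previous lower bound for Problem \ref{prob} was the $\Omega(\eps^{-2}\log M)$ that holds even in one lab \cite{aar}.

\section{Motivation}\label{motiv}

Aaronson \cite[Section 7]{aar} asked how far his procedure could be adapted to restricted measurements. Among his concerns were that it uses measurements more complicated than the $E_i$ themselves, and that it must protect the state through a long sequence of them. He didn't consider separated labs, but they give a setting in which versions of both costs are provably necessary.\medskip

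\textbf{The Quantum OR Bound.} The engine of \cite{aar} is the Quantum OR Bound, proved by Harrow, Lin, and Montanaro \cite{hlm}, which solves detection with $O(\eps^{-2}\log M)$ copies. One might hope for a version that turns LOCC tests into an LOCC test. Theorem \ref{linear}(i) says that any such version needs $\Omega(M/\eps^2)$ copies.

There are also two special cases in which \cite{aar} achieves $O(\eps^{-2}\log M)$: when everything is diagonal in one basis, and when the acceptance probabilities obey a promise gap. The hard instances of Theorem \ref{main} belong to both.\medskip

\textbf{Long sequences of measurements.} Fix $\eps$, and suppose the labs do have a quantum link, with budget $cn$. By Theorem \ref{linear}(ii), getting down to $\operatorname{polylog}M$ copies takes $\widetilde\Omega(\sqrt M)$ messages. For detection, this is the right order. The fast OR procedure of Brand\~ao et al.\ \cite{bkllsw} makes $\widetilde O(\sqrt M)$ coherent calls to amplified tests. As in \cite{bcw}, each call can be made by sending the index register and Alice's outcome registers to Bob and back.\medskip

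\textbf{Learning noise without an ancilla.} A \emph{Weyl channel} applies a random Weyl operator to a qudit. With an entangled ancilla, all its eigenvalues can be estimated from $O(\eps^{-2}\log d)$ uses. Lower bounds are known for related tasks with no ancilla \cite{cszj}, or with few parallel uses \cite{skj}. Can entanglement among unboundedly many parallel uses replace the ancilla?

\begin{corollary}\label{channel}
Let $d$ be an odd prime and $0<\eps\leq10^{-3}$. Suppose each stage of an experiment prepares any state on any number of qudits, sends every one of them once through an unknown Weyl channel, and measures the outputs jointly. Only classical information passes between stages. Then estimating all the eigenvalues to within $\eps$, with probability $2/3$, takes $\Omega(d/\eps^2)$ uses.
\end{corollary}

The short proof is at the end of Section \ref{mainsec}.

\section{Preliminaries}\label{prelim}

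A \emph{contraction} is an operator of norm at most $1$. We write $\overline W$ for the entrywise conjugate, $\re W=(W+W^\dagger)/2$, and $\im W=(W-W^\dagger)/2i$. We write $\tr$ for the trace divided by the dimension. Inner products are linear in the second argument. Integrals over the circle $\T=\mathbb R/2\pi\Z$ and its powers use the uniform probability measure.

An operator is \emph{separable} if it is a nonnegative combination of projectors onto product vectors $v\otimes w$, where $v$ belongs to Alice and $w$ to Bob. The only fact about LOCC that we need is that the measurement operator of each outcome is separable.\medskip

\textbf{Tests and states.} Given a traceless contraction $W$ on $\C^d$ and $0<\gamma\leq1/32$, let
\[
C_W:=\re(W\otimes\overline W),\qquad E_{W,\pm}:=\frac I2\pm\frac{C_W}4,\qquad\rho_{W,\pm}:=\frac{I\pm\gamma C_W}{d^2}.
\]
Since $C_W=\re W\otimes\re\overline W-\im W\otimes\im\overline W$, each $E_{W,\pm}$ is a local test. It accepts $\rho_0$ with probability $1/2$, while
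\begin{equation}\label{signal}
\Tr(E_{W,\pm}\rho_{W,\pm})=\frac12+\frac\gamma8\left((\tr W^\dagger W)^2+|\tr W^2|^2\right).
\end{equation}

\textbf{Weak phase measurement.} For a contraction $W$ and $\theta\in\T$, let
\[
P_W(\theta):=I+\frac14\left(e^{-i\theta}W+e^{i\theta}W^\dagger\right).
\]
Then $P_W(\theta)\succeq I/2$ and $\int P_W=I$, so this is a measurement whose outcome is an angle. For a tuple of angles, $P_W(\theta)$ denotes the tensor product.

Measuring every qudit of a unit vector $v\in(\C^d)^{\otimes k}$ gives an outcome with density $\mu(\theta)=\langle v|P_W(\theta)|v\rangle$. The \emph{bias} of qudit $j$ is the expectation of $W$ on that qudit, given the earlier outcomes:
\[
a_j(\theta_{<j}):=\frac{\langle v|P_W(\theta_{<j})\otimes W|v\rangle}{\langle v|P_W(\theta_{<j})|v\rangle}.
\]
We omit identity operators on the other qudits. Note that $|a_j|\leq1$. The \emph{total bias} is
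\[
\beta(W,v):=\sum_{j=1}^k\E_{\theta\sim\mu}|a_j|^2.
\]

\textbf{Weyl operators.} Let $d$ be an odd prime and $\omega=e^{2\pi i/d}$. For $s\in\Z_d$, let $X|s\rangle=|s+1\rangle$ and $Z|s\rangle=\omega^s|s\rangle$. For $x\in\Z_d^2$, let $W_x:=X^{x_1}Z^{x_2}$. Then
\begin{equation}\label{comm}
W_x^aW_y^b=\omega^{ab[x,y]}W_y^bW_x^a,\qquad[x,y]:=x_2y_1-x_1y_2,
\end{equation}
for all integers $a,b$. If $x\neq0$, then $W_x$ and $W_x^2$ are traceless.

\section{The Uncertainty Relation}

The goal of this section is the following lemma. Notice that its bound is independent of $j$ and $k$.

\begin{lemma}[Uncertainty Relation]\label{unc}
Let $d$ be an odd prime, let $v\in(\C^d)^{\otimes k}$ be a unit vector, and let $j\in[k]$. Choose $x\in\Z_d^2$ uniformly and take $W=W_x$. Then $\E_x\E_\theta|a_j|^2\leq5/d$.
\end{lemma}

We first build the tool that controls the exponentially many terms. For $m\in\{0,\pm1\}^\ell$ and a unitary $W$, write $|m|=\sum_i|m_i|$ and $W^m=W^{m_1}\otimes\cdots\otimes W^{m_\ell}$. For a function $F$ on $\T^\ell$, write $\widehat F(m)=\int e^{-im\cdot\theta}F(\theta)$.

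\begin{lemma}[Twisting]\label{twist}
Fix $\ell\geq0$ and a finite-dimensional space $\mathcal H$. There are operators $J_t$, for $t\in\Z$, with $\|J_t\|\leq4^{-|t|}$ and the following property. To every unitary $W$ on $\C^d$ and square-integrable $F:\T^\ell\to(\C^d)^{\otimes\ell}\otimes\mathcal H$, we can assign a vector $\mathcal L_WF$ so that
\begin{align}
\|\mathcal L_WF\|^2&\leq\int\langle F(\theta),P_W(\theta)F(\theta)\rangle,\label{tw1}\\
\langle\mathcal L_VG,J_t\mathcal L_WF\rangle&=\sum_{m\cdot m'=t}4^{-|m|-|m'|}\langle V^{m'}\widehat G(m'),W^m\widehat F(m)\rangle\label{tw2}
\end{align}
for all $V,W,F,G$. Here $m,m'$ range over $\{0,\pm1\}^\ell$.
\end{lemma}

\begin{proof}
Start with $\ell=1$ and trivial $\mathcal H$. Let $\psi:=\int P_WF=\sum_m4^{-|m|}W^m\widehat F(m)$, and set
\[
\mathcal L_WF:=\left(\psi,\ \tfrac1{\sqrt2}W\widehat F(1),\ \tfrac1{\sqrt2}W^{-1}\widehat F(-1)\right)\in\C^3\otimes\C^d.
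\]
Write $F=\psi+F'$, so that $\int P_WF'=0$. By $P_W\succeq I/2$ and Bessel's inequality,
\[
\int\langle F,P_WF\rangle=\|\psi\|^2+\int\langle F',P_WF'\rangle\geq\|\psi\|^2+\frac{\|\widehat F(1)\|^2+\|\widehat F(-1)\|^2}2.
\]
This is (\ref{tw1}). Next, for complex $z\neq0$, let
\[
J(z):=\begin{pmatrix}1&0&0\\0&(z-1)/8&(z^{-1}-1)/8\\0&(z^{-1}-1)/8&(z-1)/8\end{pmatrix}
\]
act on $\C^3$. Then
\begin{equation}\label{gen}
\langle\mathcal L_VG,J(z)\mathcal L_WF\rangle=\sum_{m,m'}z^{m\cdot m'}4^{-|m|-|m'|}\langle V^{m'}\widehat G(m'),W^m\widehat F(m)\rangle.
\end{equation}
Indeed, the top left entry gives the right side at $z=1$, and the lower block corrects the four terms with $m,m'\neq0$. If $|z|=4$ or $|z|=1/4$, the lower block has norm at most $(5+5/4)/8<1$. So $\|J(z)\|=1$ on both circles.

For general $\ell$, take tensor powers, with the identity on $\mathcal H$. The right side of (\ref{tw1}) is the squared norm of a Hilbert space that is the tensor product of the one-qudit spaces and $\mathcal H$. A tensor product of contractions is a contraction, so (\ref{tw1}) persists. By linearity, so does (\ref{gen}), with $J(z)^{\otimes\ell}$ in place of $J(z)$.

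Finally, write $J(z)^{\otimes\ell}=\sum_tz^tJ_t$. Comparing coefficients gives (\ref{tw2}). Cauchy's estimate, on $|z|=4$ for $t\geq0$ and on $|z|=1/4$ for $t<0$, gives $\|J_t\|\leq4^{-|t|}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{unc}]
Let $\ell=j-1$. Write $f_x$ for the function $a_j$ when $W=W_x$, and $\mu_x$ for the density of the first $\ell$ outcomes. We want to bound $B:=\E_x\int|f_x|^2\mu_x$.

For $m\in\{0,\pm1\}^\ell$, define an operator on the first $j$ qudits, and a vector, by
\[
T_{x,m}:=4^{-|m|}\widehat{f_x}(m)\,W_x^m\otimes W_x^{-1},\qquad u_m:=\E_xT_{x,m}^\dagger v.
\]
We have $\sum_mT_{x,m}=\int f_x(\theta)P_{W_x}(\theta)\otimes W_x^\dagger$, whose expectation in $v$ is $\int|f_x|^2\mu_x$. Hence $\langle\sum_mu_m,v\rangle=B$, and so
\begin{equation}\label{Bsq}
B^2\leq\Big\|\sum_mu_m\Big\|^2=\sum_tG_t,\qquad\text{where }G_t:=\sum_{m\cdot m'=t}\langle u_m,u_{m'}\rangle.
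\end{equation}

Now we exchange the order of the operators. If $m\cdot m'=t$, then (\ref{comm}) gives
\[
\langle u_m,u_{m'}\rangle=\E_{x,y}\langle v|T_{x,m}T_{y,m'}^\dagger|v\rangle=\E_{x,y}\,\omega^{-(t+1)[x,y]}\langle T_{y,m'}v,T_{x,m}v\rangle.
\]
Let $F_x(\theta):=f_x(\theta)W_x^{-1}v$, with $W_x^{-1}$ acting on qudit $j$, and let $\alpha_x:=\mathcal L_{W_x}F_x$. By Lemma \ref{twist}, we have $\E_x\|\alpha_x\|^2\leq B$ and
\[
G_t=\E_{x,y}\,\omega^{-(t+1)[x,y]}\langle\alpha_y,J_t\alpha_x\rangle.
\]
So $|G_t|\leq4^{-|t|}B$ for every $t$. If $d$ doesn't divide $t+1$, we can say more. In that case the $d^2\times d^2$ matrix $(\omega^{-(t+1)[x,y]})$ has orthogonal rows, and hence norm $d$. Therefore
\[
|G_t|\leq\frac1{d^4}\cdot d\cdot4^{-|t|}\sum_x\|\alpha_x\|^2\leq\frac{4^{-|t|}B}d.
\]

The remaining danger is $t=-1$. To remove it, note that
\[
\sum_t(2^t-1)G_t=\sum_{r\geq1}\frac{(\ln2)^r}{r!}\Big\|\sum_mm^{\otimes r}\otimes u_m\Big\|^2\geq0.
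\]
Adding twice this to (\ref{Bsq}) yields
\[
B^2\leq\sum_t(2^{t+1}-1)G_t,
\]
in which $G_{-1}$ has coefficient zero.

It only remains to add up. We have $\sum_t|2^{t+1}-1|4^{-|t|}\leq\frac83+\frac1{12}<3$. The part of this sum in which $t+1$ is a nonzero multiple of $d$ is at most
\[
\sum_{s\geq1}\left(4\cdot2^{-sd}+4^{-sd-1}\right)\leq\frac{4.25}{2^d-1}\leq\frac2d,
\]
since $d\geq3$. Thus $B^2\leq3B/d+2B/d$.
\end{proof}

\section{Main Result}\label{mainsec}

We now show that small total bias makes detection hard, for any contraction $W$. Let $U$ be uniform on $\T^k$. Say that a density $\mu$ on $\T^k$ has \emph{cost} at most $\tau$ if there is a map $\Theta:\T^k\to\T^k$ such that $\Theta(U)$ has density $\mu$ and
\[
\E\sum_j\left|e^{i\Theta_j(U)}-e^{iU_j}\right|^2\leq\tau.
\]

\begin{lemma}\label{cost}
The density $\mu(\theta)=\langle v|P_W(\theta)|v\rangle$ has cost at most $\beta(W,v)/4$.
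\end{lemma}

\begin{proof}
Draw $\theta\sim\mu$. Given $\theta_{<j}$, the density of $\theta_j$ is $1+\frac12\re(e^{i\theta_j}\overline{a_j})$. This is positive, and it is the derivative with respect to $\theta_j$ of
\[
U_j:=\theta_j+\tfrac12\im(e^{i\theta_j}\overline{a_j}).
\]
So $\theta_j\mapsto U_j$ is a bijection of the circle, and $U_j$ is uniform given $\theta_{<j}$. It follows that $\theta\mapsto U$ is a bijection and that $U$ is uniform. Let $\Theta$ be the inverse map, and use $|e^{i\theta_j}-e^{iU_j}|\leq|a_j|/2$.
\end{proof}

For $0<\eta\leq1$, let $p_\pm(\phi)$ be the density on $\T$ proportional to $e^{\pm\eta\cos\phi}$. Let $r_s=\int p_+(\phi)\cos(s\phi)$ be the Fourier coefficients of $p_+$. Those of $p_-$ are then $(-1)^sr_s$. For odd $s$,
\[
r_s=\frac{\int\sinh(\eta\cos\phi)\cos(s\phi)}{\int\cosh(\eta\cos\phi)}.
\]
From this we read off
\begin{equation}\label{rs}
|r_s|\leq\tanh\eta\leq\eta\quad(s\text{ odd}),\qquad r_1\geq\frac{\eta/2}{\cosh\eta}\geq\frac\eta4.
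\end{equation}

\begin{lemma}[Correlation Inequality]\label{corr}
Let $\mu,\nu$ have costs at most $\tau,\tau'$, and let
\[
\Lambda_\pm:=\iint\mu(\theta)\nu(\theta')\prod_jp_\pm(\theta_j-\theta'_j).
\]
Then $\frac12(\ln\Lambda_++\ln\Lambda_-)\geq-\eta^2(\tau+\tau')$.
\end{lemma}

\begin{proof}
Let $\Theta,\Theta'$ be the maps for $\mu,\nu$, and put
\[
\Psi(U,U'):=\sum_j\left(\cos(\Theta_j(U)-\Theta'_j(U'))-\cos(U_j-U'_j)\right).
\]
Let $\E_\pm$ denote expectation when $(U,U')$ has density $\prod_jp_\pm(U_j-U'_j)$. Then
\[
\Lambda_\pm=\iint\prod_jp_\pm(\Theta_j(U)-\Theta'_j(U'))=\E_\pm e^{\pm\eta\Psi}.
\]
So by Jensen's inequality, $\frac12(\ln\Lambda_++\ln\Lambda_-)\geq\frac\eta2(\E_+\Psi-\E_-\Psi)$.

Work in the Hilbert space $L^2(\T^k;\C^k)$, and let $S$ be convolution with $\frac12(p_+^{\otimes k}-p_-^{\otimes k})$. Its multiplier at frequency $(s_1,\ldots,s_k)$ is $\prod_jr_{s_j}$ if $\sum_js_j$ is odd, and zero otherwise. So $S$ is self-adjoint, and $\|S\|\leq\eta$ by (\ref{rs}).

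Let $g(U)=(e^{iU_j})_j$, so that $Sg=r_1g$. Write $(e^{i\Theta_j})_j=g+\delta$ and $(e^{i\Theta'_j})_j=g+\delta'$. Then
\[
\tfrac12(\E_+\Psi-\E_-\Psi)=\re\left(r_1\langle\delta,g\rangle+r_1\langle g,\delta'\rangle+\langle\delta,S\delta'\rangle\right).
\]
Since $\|g+\delta\|=\|g\|$, we have $\re\langle\delta,g\rangle=-\|\delta\|^2/2$, and similarly for $\delta'$. So the right side is at least $-\eta(\|\delta\|^2+\|\delta'\|^2)\geq-\eta(\tau+\tau')$.
\end{proof}

Putting these together, we can bound the likelihood ratio of any product outcome.

\begin{lemma}\label{ratio}
Let $W$ be a traceless contraction and $0<\gamma\leq1/32$. For all unit vectors $v,w\in(\C^d)^{\otimes k}$,
\[
\frac12\sum_\pm\ln\langle v\otimes w|(I\pm\gamma C_W)^{\otimes k}|v\otimes w\rangle\geq-256\gamma^2\left(\beta(W,v)+\beta(W,\overline w)\right).
\]
\end{lemma}

\begin{proof}
By (\ref{rs}) and continuity, there is an $\eta\leq32\gamma$ for which $r_1=8\gamma$. Multiplying out gives
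\begin{equation}\label{mix}
\iint p_\pm(\theta-\theta')\,P_W(\theta)\otimes\overline{P_W(\theta')}=I\pm\frac{r_1}8C_W=I\pm\gamma C_W.
\end{equation}
So the two expectation values are the $\Lambda_\pm$ of Lemma \ref{corr}, for $\mu=\langle v|P_W|v\rangle$ and $\nu=\langle\overline w|P_W|\overline w\rangle$. Now apply Lemma \ref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The tests are $E_{W_x,\pm}$ for nonzero $x\in\Z_d^2$. Since $x$ and $-x$ give the same tests, there are $d^2-1$ of them. By (\ref{comm}), the operators $W_x\otimes\overline W_x$ commute, so the tests and the states $\rho_{W_x,\pm}$ all commute. By (\ref{mix}), the states are separable.

Set $\gamma:=24\eps\leq1/32$, and let $\rho=\rho_{W_x,\pm}$ for a uniformly random $x\neq0$ and sign. By (\ref{signal}), one test accepts $\rho$ with probability $1/2+3\eps$. (By orthogonality of the Weyl operators, the others accept with probability at most $1/2$.) So a protocol for detection must distinguish $\rho$ from $\rho_0$ with advantage at least $1/3$.

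By Lemma \ref{unc}, every unit vector $v$ satisfies
\[
\E_{x\neq0}\,\beta(W_x,v)\leq\frac{d^2}{d^2-1}\cdot\frac{5k}d\leq\frac{6k}d.
\]
Let $\Delta:=3072\gamma^2k/d$. Lemma \ref{ratio} and Jensen's inequality show that
\begin{equation}\label{sep}
\E\Tr(S\rho^{\otimes k})\geq e^{-\Delta}\Tr(S\rho_0^{\otimes k})
\end{equation}
whenever $S$ projects onto a product vector. By linearity, the same holds for every separable $S$. Applying this to both outcomes, we find that a measurement with separable operators has advantage at most $\Delta$ in absolute value. Hence LOCC needs $k=\Omega(d/\eps^2)$.

Now allow quantum budget $q$. By teleportation, we can assume that the players start with a maximally entangled state of Schmidt rank $\chi=2^q$ and then use LOCC. Vidal and Tarrach \cite{vt} showed that this state equals $\chi\sigma_+-(\chi-1)\sigma_-$ for some separable states $\sigma_\pm$. With either $\sigma_\pm$ in its place, the protocol is LOCC. So its advantage is at most $(2\chi-1)\Delta$, which gives $k=\Omega(2^{-q}d/\eps^2)$.
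\end{proof}

To see that the LOCC bound is nearly tight, note that $\Z_d^2$ is covered by $d+1$ lines through the origin. The $W_x$ on each line share an eigenbasis. For each line, Alice measures $O(\eps^{-2}\log d)$ copies in that basis, and Bob measures in the conjugate basis. This solves Problem \ref{prob} for our list with $O(\eps^{-2}d\log d)$ copies.\medskip

\begin{proof}[Proof of Corollary \ref{channel}]
The state $\rho_{W_x,\pm}$ is the Choi state of the channel that applies $W_z$ with probability $(1\pm\gamma\cos(2\pi[x,z]/d))/d^2$. Its eigenvalue on $W_x$ is $\pm\gamma/2=\pm12\eps$. The state $\rho_0$ is the Choi state of the completely depolarizing channel, whose nontrivial eigenvalues vanish. So the experiment distinguishes these cases.

Pad the experiment to exactly $k$ uses. If the Choi state is $\rho$, then each transcript has probability $d^k\Tr((F\otimes\sigma^{\mathsf T})\rho^{\otimes k})$. Here $F$ and $\sigma$ are the tensor products of the measurement operators and the input states along that transcript. The operator $F\otimes\sigma^{\mathsf T}$ is separable, so by (\ref{sep}) the advantage is at most $\Delta$.
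\end{proof}

\section{Linear Lower Bound}

We now prove Theorem \ref{linear}. We need an uncertainty relation with $1/M$ in place of $1/d$. For part (ii), it must also tolerate some quantum side information.

\subsection{The Random Tests}

We use the following special case of a result of Haagerup and Thorbj{\o}rnsen.

\begin{theorem}[{\cite[Theorem 3.3]{ht}}]
Let $Y_1,\ldots,Y_K$ be $N\times N$ matrices whose entries are independent complex Gaussians of mean $0$ and variance $1/N$. Let $g_1,\ldots,g_K$ be $N'\times N'$ matrices with $\sum g_x^\dagger g_x\preceq I$ and $\sum g_xg_x^\dagger\preceq I$. Then $S=\sum g_x\otimes Y_x$ satisfies $\E\exp(tS^\dagger S)\preceq e^{4t+4t^2/N}I$ for $0\leq t\leq N/2$.
\end{theorem}

Taking $t=N/2$ and applying Markov's inequality to the trace, we get
\begin{equation}\label{tail}
\Pr[\|S\|>3]\leq NN'e^{-3N/2}.
\end{equation}

Fix positive integers $K,k_0,\chi$, and let $L$ be the power of $2$ with $100k_0^2K\leq L<200k_0^2K$. We call the elements of $[L]$ \emph{labels}. For a matrix $V$, let $V^{[1]}=V$, $V^{[0]}=I$, and $V^{[-1]}=V^\dagger$.

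\begin{lemma}\label{random}
There is a constant $C_0$ such that, whenever $N\geq(K\chi2^{k_0})^{C_0}$, there are $N\times N$ contractions $V_{x,\ell}$, for $x\in[K]$ and $\ell\in[L]$, with $\tr V_{x,\ell}^\dagger V_{x,\ell}\geq1/10$ and the following property. Let $j\leq k_0$, let $\ell_1,\ldots,\ell_j$ be distinct labels, and let
\[
h_x=\sum_{m\in\{0,\pm1\}^{j-1}}\Gamma_{x,m}\otimes V_{x,\ell_1}^{[m_1]}\otimes\cdots\otimes V_{x,\ell_{j-1}}^{[m_{j-1}]},
\]
where the $\Gamma_{x,m}$ are any $\chi\times\chi$ matrices of norm at most $\chi$. Then
\begin{equation}\label{free}
\sum_x2\re(h_x\otimes V_{x,\ell_j})\preceq\frac12\sum_x(h_x^\dagger h_x+h_xh_x^\dagger)\otimes I+9I.
\end{equation}
\end{lemma}

\begin{proof}
Take $V_{x,\ell}=Y_{x,\ell}/3$, for independent Gaussian matrices as above. By (\ref{tail}) and Chebyshev's inequality, they are all contractions with $\tr V^\dagger V\geq1/10$, except with probability at most $KL(Ne^{-3N/2}+100/N^2)$.

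Fix the labels and the $\Gamma_{x,m}$, and condition on all matrices whose label isn't $\ell_j$. This fixes the $h_x$. Let
\[
Q:=\frac12\sum_x(h_x^\dagger h_x+h_xh_x^\dagger)+8I,\qquad g_x:=2Q^{-1/2}h_xQ^{-1/2}.
\]
Since $Q^{-1}\preceq I/8$ and $\sum h_x^\dagger h_x\preceq2Q$, we have $\sum g_x^\dagger g_x\preceq I$. Likewise $\sum g_xg_x^\dagger\preceq I$. By (\ref{tail}), then, $\|\sum g_x\otimes V_{x,\ell_j}\|\leq1$ except with probability $\chi N^{k_0}e^{-3N/2}$. Taking real parts and conjugating by $Q^{1/2}$ gives (\ref{free}), with $8$ in place of $9$.

We handle all choices of the $\Gamma_{x,m}$ by a net. Let $H=3^{k_0}\chi$ and $\xi=1/(4KH^2)$. When the $V_{x,\ell}$ are contractions, we have $\|h_x\|\leq H$, and moving each $\Gamma_{x,m}$ by $\xi$ in norm moves $h_x$ by at most $H\xi$. This changes the difference between the two sides of (\ref{free}) by at most $K(2H\xi+2H^2\xi)\leq1$. So it suffices to consider a $\xi$-net, which we can take to have size at most $(3\chi/\xi)^{2K3^{k_0}\chi^2}$. There are also at most $k_0L^{k_0}$ sequences of labels.

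The logarithm of the number of events is thus polynomial in $K\chi2^{k_0}$. For large enough $C_0$, the union bound leaves a positive probability that everything holds.
\end{proof}

Given $M,\eps,n$ as in Theorem \ref{linear}, set
\[
K:=\lfloor M/2\rfloor,\qquad k_0:=\lceil M/\eps^2\rceil,\qquad\chi:=2^{\lfloor cn\rfloor},\qquad N:=2^{n-1}/L.
\]
Lemma \ref{random} applies if $c=1/(2C_0)$ and $C$ is large enough. For the rest of this section, let
\[
W_x:=\bigoplus_{\ell\in[L]}\left(V_{x,\ell}\oplus(-V_{x,\ell})\right).
\]
This is a traceless contraction in dimension $d=2^n$. The tests are the $E_{W_x,\pm}$.

Set $\gamma:=2400\eps\leq1/32$, and let $\rho=\rho_{W_x,\pm}$ for a uniformly random $x$ and sign. By (\ref{signal}), some test accepts $\rho$ with probability at least $1/2+3\eps$. So again, a protocol must distinguish $\rho$ from $\rho_0$ with advantage $1/3$. We can assume $k\leq k_0$, since otherwise there's nothing to prove.

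The space $(\C^d)^{\otimes k}$ is a direct sum of \emph{blocks}, one for each sequence of $k$ labels and signs. Call a block \emph{good} if its labels are distinct. All but a $k^2/(2L)$ fraction of the blocks are good.

Now let $\zeta$ be a state on one good block together with a side system of dimension at most $\chi$. For a given $x$, define operators on the side system by tracing out the qudits:
\[
\sigma_j(\theta_{\leq j}):=\Tr_{\rm qudits}\left[P_{W_x}(\theta_{\leq j})\zeta\right],\qquad D_j(\theta_{<j}):=\Tr_{\rm qudits}\left[(P_{W_x}(\theta_{<j})\otimes W_x)\zeta\right].
\]
Restrict the side system to the support of $\sigma_0$. Then every $\sigma_j\succeq2^{-j}\sigma_0$ is invertible. Let $A_j$ be the solution of $\frac12(\sigma_{j-1}A_j+A_j\sigma_{j-1})=D_j$, and let
\[
b_{x,j}:=\int\Tr(A_j^\dagger D_j)=\frac12\int\Tr\left(\sigma_{j-1}(A_j^\dagger A_j+A_jA_j^\dagger)\right).
\]
When the side system is trivial, $A_j$ is just the bias $a_j$, and $b_{x,j}=\E|a_j|^2$.

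\begin{lemma}\label{unc2}
For every such $\zeta$ and every $j\in[k]$, we have $\sum_xb_{x,j}\leq9$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of $\sigma_{j-1}$. In its eigenbasis, Cauchy--Schwarz bounds the $(r,s)$ entry of $D_j$ by $\sqrt{\lambda_r\lambda_s}$. So the entries of $A_j$ have modulus at most $1$, and $\|A_j\|\leq\chi$. Hence
\[
h_x:=\int A_j(\theta_{<j})^\dagger\otimes P_{W_x}(\theta_{<j}),
\]
restricted to the block, has the form required by Lemma \ref{random}. The signs of the block can be absorbed into the $\Gamma_{x,m}$.

In the state $\zeta$, the expectation of $h_x\otimes W_x$ is $b_{x,j}$. The map $F\mapsto\int F\otimes P_{W_x}$ is unital and completely positive. So by the Kadison--Schwarz inequality,
\[
h_x^\dagger h_x+h_xh_x^\dagger\preceq\int(A_jA_j^\dagger+A_j^\dagger A_j)\otimes P_{W_x},
\]
and the right side has expectation $2b_{x,j}$. Now (\ref{free}) gives $2\sum_xb_{x,j}\leq\sum_xb_{x,j}+9$.
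\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}(i)]
By Lemma \ref{unc2}, every unit vector $v$ in a good block has $\E_x\beta(W_x,v)\leq9k/K$. Let $\Delta:=4608\gamma^2k/K$, and let $\Pi$ project onto the good blocks. The operator $\rho^{\otimes k}$ is positive, and is block diagonal on both Alice's side and Bob's. So we can apply Lemma \ref{ratio} and Jensen's inequality to each pair of good blocks, and discard the other pairs. For every separable $S\preceq I$, this gives
\[
\E\Tr(S\rho^{\otimes k})\geq e^{-\Delta}\frac{\Tr(S(\Pi\otimes\Pi))}{d^{2k}}\geq\Tr(S\rho_0^{\otimes k})-\Delta-\frac{k^2}L.
\]
Take $S$ to be the operator for answering ``$\rho_0$.'' Then $\Delta\geq1/3-1/100$, so $k=\Omega(M/\eps^2)$.
\end{proof}

\subsection{Adding a Quantum Link}

For positive semidefinite $\sigma,\sigma'$, not necessarily normalized, the \emph{Bures distance} is given by
\[
\bd(\sigma,\sigma')^2:=\Tr\sigma+\Tr\sigma'-2\|\sqrt\sigma\sqrt{\sigma'}\|_1.
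\]
By Uhlmann's theorem, this is the least Euclidean distance between purifications. Equivalently, it is the minimum of $\|F-F'\|_2$ subject to $FF^\dagger=\sigma$ and $F'F'^\dagger=\sigma'$. In particular, $\bd$ is a metric, and $\bd^2$ is homogeneous and subadditive over sums of pairs. Also, if $\sigma\succeq\sigma'$ then $\sqrt\sigma\succeq\sqrt{\sigma'}$, and so $\bd(\sigma,\sigma')^2\leq\Tr(\sigma-\sigma')$.

We first show that the side system barely depends on the angles.

\begin{lemma}\label{bures}
In the setting of Lemma \ref{unc2}, $\E_x\int\bd(\sigma_k(\theta),\sigma_0)^2\leq2k/K$.
\end{lemma}

\begin{proof}
Fix $x$, and let $H_j:=\frac18(e^{-i\theta_j}A_j+e^{i\theta_j}A_j^\dagger)$. Then
\[
\sigma_j=\sigma_{j-1}+H_j\sigma_{j-1}+\sigma_{j-1}H_j,\qquad\int\Tr(H_j\sigma_{j-1}H_j)=\frac{b_{x,j}}{32}.
\]
We construct square matrices $F_j(\theta_{\leq j})$ with $F_jF_j^\dagger\succeq\sigma_j$. Start with $F_0:=\sqrt{\sigma_0}$, and set
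\[
F_j:=F_{j-1}+Z_j,\qquad Z_j:=H_j\sigma_{j-1}(F_{j-1}^\dagger)^{-1}.
\]
Then $F_jF_j^\dagger-\sigma_j=(F_{j-1}F_{j-1}^\dagger-\sigma_{j-1})+Z_jZ_j^\dagger$. So the invariant is preserved, and $F_j$ is invertible. The invariant also gives
\[
Z_jZ_j^\dagger=H_j\sigma_{j-1}(F_{j-1}F_{j-1}^\dagger)^{-1}\sigma_{j-1}H_j\preceq H_j\sigma_{j-1}H_j.
\]
Since $Z_j$ has mean zero over $\theta_j$, the increments are orthogonal. Hence
\[
\int\|F_k-F_0\|_2^2=\sum_j\int\|Z_j\|_2^2=\int\Tr(F_kF_k^\dagger-\sigma_k),
\]
and this common value is at most $\frac1{32}\sum_jb_{x,j}$. The triangle inequality through $F_kF_k^\dagger$ now gives $\int\bd(\sigma_k,\sigma_0)^2\leq\frac18\sum_jb_{x,j}$. Average over $x$ and apply Lemma \ref{unc2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}(ii)]
By adding at most two messages, we can assume that Alice speaks first, that the players alternate, and that the last message contains the answer. Let $R'\leq R+2$ be the number of messages. Fix any shared randomness to maximize the advantage. Purify the local operations, with both players keeping a copy of each classical message.

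Fix $x$ and tuples $\theta,\theta'\in\T^k$. Consider two inputs for Alice: input $0$ is $I/d^k$, and input $1$ is $P_{W_x}(\theta)/d^k$. Bob's inputs $0$ and $1$ are $I/d^k$ and $\overline{P_{W_x}(\theta')}/d^k$. Purify each input by a reference system that stays untouched in its owner's lab. Input $0$ is then a maximally entangled state, and Alice's input $1$ is obtained from it by applying $\overline{P_{W_x}(\theta)}^{1/2}$ to her reference.

By (\ref{mix}), $\rho_{W_x,\pm}^{\otimes k}$ is a mixture of the input pairs $(1,1)$, in which $\theta$ and $\theta'$ each have a uniform marginal. The input pair $(0,0)$ is $\rho_0^{\otimes k}$.

Let $\psi_t^{ab}$ be the global pure state on inputs $(a,b)$, just after message $t$ arrives. For odd $t$, let $\delta_t$ be the Bures distance between Bob's reduced states in $\psi_t^{10}$ and $\psi_t^{00}$. For even $t$, let $\delta_t$ be the Bures distance between Alice's reduced states in $\psi_t^{01}$ and $\psi_t^{00}$. We claim that
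\begin{equation}\label{delta}
\E\delta_t^2\leq3k/K,
\end{equation}
where the expectation is over $x$ and the angles.

To see this, take $t$ odd; the even case is symmetric. Split $\psi_t^{00}$ into unnormalized pieces, according to the classical transcript and the block of Alice's reference. Each piece has Schmidt rank at most $\chi$ between the labs, because an EPR pair or a transmitted qubit at most doubles the rank, and local operators don't increase it. So within a piece, Bob's side is a system of dimension at most $\chi$.

Alice holds a copy of the transcript, and $P_{W_x}(\theta)$ is block diagonal. Hence Bob's two reduced states are sums over the pieces. Up to complex conjugation, which preserves $\bd$, the summands are exactly $\sigma_k(\theta)$ and $\sigma_0$, with Alice's reference as the qudits and Bob as the side system. By Lemma \ref{bures} and subadditivity, the pieces with good blocks contribute at most $2k/K$ to $\E\delta_t^2$. The other pieces contribute at most twice their total weight. Since the reference is maximally mixed, that is at most $k^2/L\leq k/K$. This proves (\ref{delta}).

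Now we run the hybrid argument of \cite{jrs}. By Uhlmann's theorem, there is a unitary $G_t$, on the registers that the sender of message $t$ keeps, such that $G_t\psi_t^{00}$ is within $\delta_t$ of $\psi_t^{10}$ (for odd $t$) or of $\psi_t^{01}$ (for even $t$). Let $G_0$ be a unitary on Bob's input and reference that changes input $0$ to input $1$, and let $\delta_0=0$. Let $U_t$ be the unitary that the protocol applies to produce message $t$. Note that $G_{t-1}$ commutes with both $U_t$ and $G_t$, because it acts on different registers. (A player copies an incoming classical message at the start of their next step.) Define
\[
e_t:=\|\psi_t^{11}-G_tG_{t-1}\psi_t^{00}\|,
\]
so that $e_1\leq\delta_1$. For odd $t$, we have
\[
\psi_{t+1}^{11}\approx G_tU_{t+1}U_tG_{t-1}\psi_{t-1}^{00}\approx G_t\psi_{t+1}^{01}\approx G_tG_{t+1}\psi_{t+1}^{00},
\]
with errors at most $e_t$, $\delta_{t-1}$, and $\delta_{t+1}$ respectively. For even $t$, the same holds with $10$ in place of $01$. Therefore $e_{R'}\leq2\sum_t\delta_t$.

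Neither $G_{R'}$ nor $G_{R'-1}$ touches the last message. So the probability of each answer differs by at most $e_{R'}$ between inputs $(1,1)$ and $(0,0)$. Averaging and using (\ref{delta}), we get
\[
\frac13\leq2(R+2)\sqrt{\frac{3k}K},
\]
and hence $k=\Omega(M/R^2)$.
\end{proof}

\section{Open Problems}

\textbf{(1) One Example for Both Bounds.} Theorem \ref{main} gives $\sqrt M$ in dimension polynomial in $M$. Theorem \ref{linear} gives $M$, but in exponential dimension. Are there local tests that require $\widetilde\Omega(\min\{M,d\}/\eps^2)$ copies for all $M$ and $d$? A random subset of the Weyl tests is a natural candidate.\medskip

\textbf{(2) How Much Entanglement?} Fix $\eps$. For the Weyl tests, getting down to $\operatorname{polylog}d$ copies requires $(1-o(1))\log_2d$ EPR pairs, by Theorem \ref{main}. Teleporting $O(\log d)$ qudits shows that $O(\log^2d)$ pairs suffice. Where does the truth lie? For the random tests, can $\operatorname{polylog}M$ EPR pairs and $\operatorname{polylog}M$ copies suffice, if there is no limit on the number of classical messages?\medskip

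\textbf{(3) Which Tests Are Easy?} Detection is easy by LOCC for qubit Pauli tests, and hard for Weyl tests in large prime dimension. Is there a property of a list of tests that determines how well two labs can reuse their copies?

\end{document}
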